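# Excluded Minors and Computational-Statistical Tradeoffs in Detecting Ising Ferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the pairwise correlation test can be improved when a zero-field Ising ferromagnet on $s\le d^\alpha$ vertices, $\alpha<1/2$, is hidden among $d$ otherwise independent spins. If the graph excludes a fixed topological minor, we prove that no test improves its sample size by more than a constant factor. This holds at every temperature and with no bound on degrees. If moreover $s=d^{o(1)}$ and the largest pair correlation tends to zero, the sample complexity is $(2+o(1))\log d/D$, where $D$ is a quantity we call the topological correlation density. When the graph excludes a fixed minor, a polynomial-time test attains this threshold within any fixed factor $1+\delta$. Sparsity alone does not suffice: graphs of arboricity two and arbitrarily large girth can have a polynomial gap in the oracle model. The lower bounds rest on a structure theorem for marginals of weakly correlated ferromagnets.

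## 1. Introduction

A basic question about a graphical model is whether its $d$ variables are independent, or whether some $s$ of them interact along a prescribed graph. For the ferromagnetic Ising model with coupling $\theta$, Jin et al. (2020) showed that comparing pairwise correlations detects any such graph from $n$ samples once $\theta\gtrsim\sqrt{\log d/n}$. For cliques, exhaustive search does better, and their oracle lower bound shows a computational-statistical gap. For perfect matchings they proved that no test succeeds when $\theta\le c/\sqrt n\wedge c/s$. They related this difference to edge density.

We ask which structures behave like the matching once the temperature restriction is dropped. The difficulty is that many weak paths can add up to a strong interaction between nonadjacent spins, even in planar graphs. For example, start with one edge and repeatedly replace every edge by $m$ paths of length two. The correlation of the two original vertices evolves by $t\mapsto\tanh(m\operatorname{artanh}t^2)$, which has a fixed point near $1/m$ for large $m$. At that point the correlation does not decay at all as their distance grows. A lower bound must control such interactions at all scales.

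**Related work:** The closest result is by Cao et al. (2022). They obtain the minimax rate $\theta\asymp\sqrt{\log d/(an)}$ for graphs of arboricity $a$ at high temperature. Their lower bound requires, among other conditions, that $\theta$ be at most a constant times both $|E|^{-1/2}$ and the reciprocal of the maximum degree. Our Theorem 3.6 shows that the arboricity formula fails without such conditions. Edge density also governs the gaps found by Lu et al. (2018) in Gaussian graphical models. Elimelech & Huleihel (2025) and Choi et al. (2026) study planted graphs with independent observations on edges, where paths create no interactions. Schürmann (2026) sums out spins of planar ferromagnets to bound the critical temperature in terms of the maximum degree. Like that work, we use the correlation inequality of Ding et al. (2023).

**Contributions:** (1) For graphs excluding a fixed topological minor and $s\le d^\alpha$, $\alpha<1/2$, we prove an information lower bound that matches the pairwise test up to a constant at all temperatures. (2) If also $s=d^{o(1)}$ and the largest correlation tends to zero, we find the exact threshold of each such model. For graphs excluding a fixed minor, we approach it in polynomial time. (3) We show by example that bounded arboricity and large girth cannot replace the hypothesis in (1). The main new tool is a vertex elimination argument that routes the effective interactions along nearly disjoint paths, however long those paths are.

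**Notation:** We write $[d]=\{1,\dots,d\}$, $H[S]$ for an induced subgraph, $X_S$ for a subvector, and $K_h$ for the complete graph. Limits are taken as $d\to\infty$. The sample size and the model may depend on $d$.

## 2. Background

### 2.1. Zero-field ferromagnetic Ising model

Let $H=(V,E)$ have $s$ vertices and finite couplings $\theta_{uv}\ge0$. The associated ferromagnet is

$$\mu(x)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^V.$$

It is *simple* if all couplings equal $\theta$. Put $C_{uv}=\mathbb E_\mu X_uX_v$ and $\rho=\max_{u\ne v}C_{uv}$, and assume $\rho>0$. We use four known inequalities.

- **Griffiths (1967).** $C_{uv}$ is nonnegative and nondecreasing in every coupling.
- **FKG (Fortuin et al., 1971).** Under any external field, increasing functions have nonnegative covariance.
- **Fisher (1967).** $C_{uv}\le\sum_P\prod_{e\in P}\tanh\theta_e$, summed over self-avoiding $u$–$v$ paths.
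- **Ding et al. (2023, Theorem 1.1).** If $\mathbb E_g$ is expectation after adding any real external field $g$, then
$$\mathbb E_g[X_w\mid X_u=1]-\mathbb E_g[X_w\mid X_u=-1]\le2C_{uw}.\tag{1}$$

### 2.2. Oracle computational model

We use the model of Jin et al. (2020), with queries scaled to $q:\{\pm1\}^d\to[-1,1]$. An algorithm asks queries adaptively. With probability at least $1-2\xi$, all answers are within

$$\max\Big\{\frac{2\Lambda}{3n},\sqrt{\frac{2\Lambda\operatorname{Var}q(X)}{n}}\Big\}\tag{2}$$

of $\mathbb Eq(X)$. Here $0<\xi<1/4$, and $\Lambda>1$ is $\log(1/\xi)$ plus the capacity of the query space. Only Theorem 3.6 uses this model.

### 2.3. Combinatorial structure inference

Let $\mathbb P_0$ be uniform on $\{\pm1\}^d$. For an injection $\phi:V\to[d]$, let $\mathbb P_\phi$ place $\mu$ on the coordinates $\phi(V)$ and independent uniform spins elsewhere. Given i.i.d. samples $X^{(1)},\dots,X^{(n)}$, the minimax risk is

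$$\mathcal R_n=\inf_\psi\Big[\mathbb P_0(\psi=1)+\max_\phi\mathbb P_\phi(\psi=0)\Big].$$

Tests may depend on $\mu$ but not on $\phi$. We write $\widehat C_{jl}=n^{-1}\sum_iX_j^{(i)}X_l^{(i)}$.

## 3. Main Results

### 3.1. Information Lower Bounds

**Definition 3.1** (Topological Minor). A simple graph $\Gamma$ with $\varnothing\neq V(\Gamma)\subseteq V$ is a *topological minor* of $H$ if its edges can be realized by paths of $H$ whose interiors are disjoint from each other and from $V(\Gamma)$.

Throughout, $\kappa\ge1$ is a number with $|E(\Gamma)|\le\kappa|V(\Gamma)|$ for all such $\Gamma$. One may take $\kappa=1$ for forests, $\kappa=3$ for planar graphs, and $\kappa=k$ for treewidth $k$. If $K_h$ is not a topological minor of $H$, one may take $\kappa=O(h^2)$ (Bollobás & Thomason, 1998; Komlós & Szemerédi, 1996).

**Definition 3.2** (Topological Correlation Density). Maximizing over topological minors of $H$, set

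$$D=\max_\Gamma\frac1{|V(\Gamma)|}\sum_{uv\in E(\Gamma)}C_{uv}^2 .$$

A most correlated pair is joined by a path, so

$$\rho^2/2\le D\le\kappa\rho^2.\tag{3}$$

Our first theorem says that when $\rho$ is small, every marginal, slightly enlarged, is close to a sparse Bayesian network on a topological minor.

**Theorem 3.1** (Structure of Marginals). *Let $0<\varepsilon\le1$ and $\rho\le2^{-13}\varepsilon^5\kappa^{-4}$. Every nonempty $U\subseteq V$ lies in a set $S\subseteq V$ with $|S|\le(1+\varepsilon)|U|$ that has the following property. There are an ordering of $S$ and sets $T_w\subseteq S_{>w}:=\{u\in S:u>w\}$, of size at most $8\kappa/\varepsilon$, such that:*

*(a) For every $w\in S$ and every configuration,*
$$\big|\mathbb E[X_w\mid X_{S_{>w}}]-\mathbb E[X_w\mid X_{T_w}]\big|\le\varepsilon\rho.$$

*(b) All but at most $\varepsilon|S|$ of the pairs $wu$ with $u\in T_w$ are edges of one topological minor of $H$ with vertex set $S$.*

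*Proof.* See Appendix A. □

The hypothesis involves neither $s$ nor the degrees. The same elimination argument gives a lower bound for arbitrary couplings.

**Theorem 3.2** (All Temperatures). *Fix $\alpha\in(0,1/2)$ and let $s\le d^\alpha$. Then $\mathcal R_n\to1$ whenever*

$$\rho\le\frac1{200\kappa^2}\sqrt{\frac{(1-2\alpha)\log d}{n}}.$$

*Proof.* See Appendix B.2. □

**Corollary 3.1** (Optimality of the Pairwise Test). *Fix $h$ and $\alpha\in(0,1/2)$. For ferromagnets with $s\le d^\alpha$ and no $K_h$ topological minor, the detection boundary is $\rho\asymp\sqrt{\log d/n}$, and a pairwise test attains it.*

*Proof.* Reject if $\max_{j\ne l}\widehat C_{jl}\ge\rho/2$. By Hoeffding's inequality the risk is at most $d^2e^{-n\rho^2/8}$, which tends to zero when $\rho\ge5\sqrt{\log d/n}$. Theorem 3.2 gives the converse. □

A class closed under topological minors either contains every graph or omits some $K_h$. So the corollary covers every such class except the class of all graphs. For a simple model on a forest, $\rho=\tanh\theta$. Thus, for $s\le d^\alpha$, the perfect matching bound of Jin et al. extends to all forests, gains a factor $\sqrt{\log d}$, and needs no condition $\theta\le c/s$.

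For the sharp constant we use the sparse mixture boundary of Ingster (1997) and Donoho & Jin (2004):

$$r(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0<\alpha\le1/4,\\ 1/2-\alpha,&1/4<\alpha<1/2.\end{cases}$$

**Theorem 3.3** (Sharp Lower Bound). *Fix $\kappa$, $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. If $s\le d^\alpha$, $\rho\to0$ and*

$$n\le(1-\delta)\,\frac{2r(\alpha)\log d}{D},$$

*then $\mathcal R_n\to1$. For each $\alpha$, this is false if $r(\alpha)$ is replaced by a larger number, even for stars.*

*Proof.* See Appendices B.3 and B.4. □

At the threshold, $\rho\to0$ is equivalent to the usual scaling $\log d=o(n)$.

### 3.2. Information Upper Bounds

**Theorem 3.4.** *Fix $\kappa$ and $\delta\in(0,1)$. If $\rho\to0$ and $n\ge2(1+\delta)\log d/D$, then $\mathcal R_n\to0$.*

*Proof.* See Appendix C.1. □

Since $r(\alpha)\to1$ as $\alpha\to0$, Theorems 3.3 and 3.4 give the following.

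**Corollary 3.2** (Exact Threshold). *If $\kappa$ is fixed, $s=d^{o(1)}$ and $\rho\to0$, the minimax risk drops from $1-o(1)$ to $o(1)$ at $n=(2+o(1))\log d/D$.*

For planar graphs, (3) places this threshold between $\frac23\log d/\rho^2$ and $4\log d/\rho^2$. A matching attains the upper end. Simple models on triangulations with $s\to\infty$ and $s\theta\to0$ attain the lower end. Indeed, Griffiths' and Fisher's inequalities show that $\rho$ and all $3s-6$ edge correlations are then $(1+o(1))\theta$.

### 3.3. Computational Upper Bounds

The test behind Theorem 3.4 may take superpolynomial time. When a minor is excluded, it is enough to scan sets of bounded size:

$$\psi=\mathbb I\Big[\max_{A\subseteq[d],\ 2\le|A|\le R}\ \frac1{|A|}\sum_{\{j,l\}\subseteq A}\widehat C_{jl}^{\,2}\ge\frac{(2+\delta)\log d}{n}\Big].\tag{4}$$

The sum is over pairs of distinct elements. This test does not depend on $\mu$ and takes time $O(nd^2+d^R)$.

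**Theorem 3.5** (Minor-Free Graphs). *Fix $h$ and $\delta\in(0,1)$. There is $R=R(h,\delta)$ such that the risk of (4) tends to zero whenever $H$ has no $K_h$ minor, $\rho\to0$ and $n\ge2(1+\delta)\log d/D$.*

*Proof.* See Appendix C.2. □

In the regime of Corollary 3.2, planar ferromagnets therefore have no computational-statistical gap even in the leading constant.

### 3.4. Computational Lower Bound for Subdivided Cliques

For $k\ge3$ and $\ell\ge2$, form $H_{k,\ell}$ by replacing each edge of $K_k$ with $(8k)^{\ell-1}$ internally disjoint paths of length $\ell$. This graph has girth $2\ell$. It is 2-degenerate, so its arboricity is two. Every subgraph has at most $\ell/(\ell-1)$ edges per vertex.

**Theorem 3.6** (Sparse Graphs with a Gap). *Fix $\ell\ge2$, $\eta>0$ and $\alpha\in(0,1/2)$. Consider the simple model on $H_{k,\ell}$ with $\tanh\theta=1/(8k)$ and $s\le d^\alpha$. There are constants $c,c'>0$ such that:*

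*(a) If $n\ge c'k\log d$, then $\mathcal R_n\to0$.*

*(b) If $n\le ck^2$, there is a valid oracle against which every algorithm making at most $d^\eta$ queries has risk at least $1-o(1)$.*

*Proof.* See Appendix D. □

Since $s\asymp k^{\ell+1}$, we may take $k\asymp d^{\alpha/(\ell+1)}$. The gap is then polynomial in $d$.

## 4. Conclusion

For $s\le d^\alpha$, $\alpha<1/2$, excluding a topological minor makes the pairwise test optimal up to a constant at all temperatures. Bounded edge density does not. For subpolynomial $s$ and vanishing correlations, we found the exact threshold under the same exclusion, and approached it efficiently for minor-free graphs. We have not determined the best dependence on $\kappa$ in Theorem 3.2, or the exact constant for each individual model when $s$ is a power of $d$.

## Appendix A. Proof of Theorem 3.1

### A.1. Effective interactions

For distinct $u,v\in S\subseteq V$, let $J^S_{uv}$ be their correlation in the zero-field model on $H[(V\setminus S)\cup\{u,v\}]$. By Griffiths' inequality, $0\le J^S_{uv}\le C_{uv}\le\rho$. For $w\notin T$, put $f_{w,T}(x)=\mathbb E[X_w\mid X_T=x_T]$.

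**Lemma A.1.** *(i) Changing $x_u$ from $-1$ to $1$, for $u\in T$, increases $f_{w,T}$ by an amount in $[0,2J_{wu}^{T\cup\{w\}}]$. Moreover,*

$$|f_{w,T}|\le\sum_{u\in T}J^{T\cup\{w\}}_{wu},\qquad \mathbb Ef_{w,T}^2\le\sum_{u\in T}C_{wu}^2.$$

*(ii) For distinct $u,v,w\in S$,*

$$J^S_{uv}\le J_{uv}^{S\setminus\{w\}}\le J^S_{uv}+2J^S_{uw}J^S_{wv}.$$

Part (ii) is in the spirit of Simon (1980). The covariance comparison in (i) is that of Newman (1980).

*Proof.* (i) Conditioning on $X_{T\setminus\{u\}}$ deletes those vertices and adds an external field. FKG and (1), applied to the remaining graph, give the first claim. The bound on $|f_{w,T}|$ follows because $f_{w,T}$ is odd. The function $\sum_uC_{wu}x_u-f_{w,T}(x)$ is increasing, so FKG gives $\mathbb Ef_{w,T}^2=\mathbb E[X_wf_{w,T}]\le\sum_uC_{wu}^2$.

(ii) The first inequality is Griffiths'. For the second, work in the model on $H[(V\setminus S)\cup\{u,v,w\}]$. In this model let $c=\mathbb EX_uX_v=J_{uv}^{S\setminus\{w\}}$ and $b=\mathbb EX_vX_w$. Put $a_0=J^S_{uw}$, $b_0=J^S_{vw}$ and $c_0=J^S_{uv}$. By symmetry assume $a_0\le b_0$.

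An odd function of two signs is linear. By (i), the coefficients of $X_v$ and $X_w$ in $\mathbb E[X_u\mid X_v,X_w]$ lie in $[0,c_0]$ and $[0,a_0]$. Multiplying by $X_v$ and averaging gives $c\le c_0+a_0b$. The same argument for $\mathbb E[X_w\mid X_u,X_v]$ gives $b\le b_0+a_0c$. Hence $c\le c_0+a_0b_0+a_0^2c\le c_0+2a_0b_0$. □

### A.2. Elimination and routing

Fix $\tau\in(0,\rho]$ and $\Delta\ge1$, and set

$$y^S_{uv}=\min\{1,J^S_{uv}/\tau\},\qquad\gamma=2\rho^2/\tau,\qquad\beta=\gamma\Delta^2.$$

Since $J^S_{uv}\le\rho\,y^S_{uv}$, Lemma A.1(ii) gives

$$0\le y^{S\setminus\{w\}}_{uv}-y^S_{uv}\le\gamma\,y^S_{uw}y^S_{wv}.\tag{5}$$

The *degree* of $w$ in $S$ is $\sum_{u\in S\setminus\{w\}}y^S_{wu}$. A nonempty set $S$ is *reachable* if it arises from $V$ by repeatedly deleting a vertex whose current degree is at most $\Delta$. At each such deletion, the increments in (5) sum to at most $\beta/2$ over unordered pairs.

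**Lemma A.2.** *Suppose $\beta\le1/4$ and $S$ is reachable. Then the average degree in $S$ is at most $4\kappa$. Also, for every set $F$ of pairs in $S$, some topological minor $\Gamma$ with vertex set $S$ satisfies*

$$|F\setminus E(\Gamma)|\le\sum_{uv\in F}(1-y^S_{uv})+\beta\kappa|S|.$$

*Proof.* A *strand* is a walk in $H$ with distinct ends in $S$ and all interior vertices outside $S$. We construct a finite indexed family of strands $P$ with weights $x_P\ge0$ and two properties. First, the strands joining $u$ and $v$ have total weight $y^S_{uv}$. Second, for all nonnegative numbers $(g_P)$,

$$\sum_{z\notin S}\Big(\sum_{P\ni z}x_Pg_P\Big)^2\le\beta\sum_Px_Pg_P^2.\tag{6}$$

We will use only $g\equiv1$, but the induction needs general $g$.

For $S=V$, take the edges of $H$ with weights $y^V_{uv}$. Now suppose the family is given for $S$ and $w$ is deleted. Keep the strands that do not end at $w$. For every unordered pair $P,Q$ of strands joining $w$ to distinct vertices $u,v$, add their concatenation $PQ$ with weight $\gamma_{PQ}x_Px_Q$, where

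$$\gamma_{PQ}=\frac{y_{uv}^{S\setminus\{w\}}-y_{uv}^S}{y^S_{uw}y^S_{wv}}\in[0,\gamma]$$

and $0/0=0$. The first property is preserved.

Given $g$ on the new family, let $N_0$ and $N_1$ be the sums of $xg^2$ over the kept and the added strands. Define $g'$ on the old family by $g'_P=g_P$ for kept strands, and $g'_P=\sum_Q\gamma_{PQ}x_Qg_{PQ}$ for strands ending at $w$. The latter have total weight at most $\Delta$, so Cauchy–Schwarz gives

$$\sum_{P\text{ ending at }w}x_P(g'_P)^2\le\gamma\Delta\sum_P\sum_Q\gamma_{PQ}x_Px_Qg_{PQ}^2=2\gamma\Delta N_1\le N_1/2 .$$

A vertex $z\notin S$ on $PQ$ lies on $P$ or on $Q$. So its inner sum in (6) for the new family is at most its inner sum for the old family with $g'$. By induction, these vertices contribute at most $\beta(N_0+N_1/2)$ in total.

The strands through $w$ are exactly the added ones, and their total weight is at most $\beta/2$. By Cauchy–Schwarz, $w$ contributes at most $\beta N_1/2$. The total is at most $\beta(N_0+N_1)$, which proves (6).

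Next we round. Independently for each pair $uv$ in $S$, select at most one strand joining it, choosing $P$ with probability $x_P$. The expected number selected is $Y=\sum_{\{u,v\}}y^S_{uv}$. By (6) with $g\equiv1$, the expected number of selected pairs of strands sharing an interior vertex is at most $\beta Y/2$. Discard one strand from each such pair and shorten the rest to paths. This gives a random topological minor $\Gamma$ with vertex set $S$. Hence

$$(1-\beta/2)Y\le\mathbb E|E(\Gamma)|\le\kappa|S|.$$

So $Y\le2\kappa|S|$, which bounds the average degree. Finally, $\mathbb E|F\setminus E(\Gamma)|\le\sum_F(1-y^S_{uv})+\beta Y/2$, and some outcome does at least as well. □

### A.3. Completion of the proof

Take $\Delta=8\kappa/\varepsilon$ and $\tau=\varepsilon\rho/(2\Delta)$. Then $\beta=4\Delta^3\rho/\varepsilon\le\varepsilon/(4\kappa)$.

Starting from $V$, delete vertices outside $U$ of current degree at most $\Delta$ for as long as possible. Call the result $S$. By Lemma A.2, $\Delta|S\setminus U|\le4\kappa|S|$. Thus $|S|\le|U|/(1-\varepsilon/2)\le(1+\varepsilon)|U|$. This step is analogous to the closure lemma of Drange et al. (2016).

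By Lemma A.2 we can continue, now allowing vertices of $U$, until all of $S$ is deleted. Order $S$ by time of deletion. Let $T_w$ consist of those $u$ with $y_{wu}=1$ when $w$ is deleted. Then $|T_w|\le\Delta$.

At that moment the other later vertices $u$ have $J_{wu}=\tau y_{wu}$, and these numbers sum to at most $\tau\Delta$. By Lemma A.1(i), changing their spins changes $f_{w,S_{>w}}$ by at most $2\tau\Delta=\varepsilon\rho$. Since $f_{w,T_w}$ is an average of $f_{w,S_{>w}}$ over these spins, (a) follows.

Let $F=\{wu:w\in S,\ u\in T_w\}$. Each pair in $F$ has its $y$-value raised to one during the deletion of $S$. So $\sum_F(1-y^S_{uv})\le\beta|S|/2$. Lemma A.2 gives $\Gamma$ with $|F\setminus E(\Gamma)|\le\frac32\beta\kappa|S|\le\varepsilon|S|$, proving (b). □

## Appendix B. Proofs of the Information Lower Bounds

### B.1. A fractional moment lemma

Let $L$ be the density of $\mu^{\otimes n}$ with respect to the uniform measure. For an event $\mathcal A\subseteq\{\pm1\}^{[n]\times V}$, put $L^{\mathcal A}_U=\mathbb E_0[L\mathbb I_{\mathcal A}\mid X_U]$. Here $X_U$ includes all $n$ samples. We write $L_U$ when $\mathcal A$ is the whole space.

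**Lemma B.1.** *Let $0<\lambda\le1$. Suppose that $\mu^{\otimes n}(\mathcal A)\to1$, that $\mathbb E_0(L_U^{\mathcal A})^{1+\lambda}\le M^{|U|}$ for all nonempty $U$, and that $s(s/d)^\lambda M\to0$. Then $\mathcal R_n\to1$.*

*Proof.* Let $L_\phi$ be $L\mathbb I_{\mathcal A}$ placed on the coordinates $\phi(V)$, and let $\bar L$ be its average over all injections. Then $\mathcal R_n\ge1-\mathbb E_0(1-\bar L)_+$.

Fix $\phi$, with image $I$. Write $\bar L=\sum_{W\subseteq I}Z_W$, where

$$Z_W=\mathbb E_{\phi'}\big[L_{\phi'}\,\mathbb I\{\phi'(V)\cap I=W\}\big].$$

The function $z_W=\mathbb E_0[Z_W\mid X_I]$ depends only on $X_W$. It is a nonnegative combination of relabelled functions $L^{\mathcal A}_U$ with $|U|=|W|$, with total coefficient at most $(s/d)^{|W|}$. In particular $\mathbb E_0[L_\phi Z_\varnothing]\le1$. For $W\ne\varnothing$, the inequalities of Jensen, Hölder and Minkowski give

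$$\mathbb E_0[L_\phi Z_W^\lambda]\le\mathbb E_0[L_\phi z_W^\lambda]\le\big\|\mathbb E_0[L_\phi\mid X_W]\big\|_{1+\lambda}\|z_W\|_{1+\lambda}^\lambda\le\big((s/d)^\lambda M\big)^{|W|}.$$

These bounds sum to $(1+(s/d)^\lambda M)^s-1=o(1)$. Also $\min(\bar L,2)\le Z_\varnothing+2\sum_{W\ne\varnothing}Z_W^\lambda$. Averaging over $\phi$ therefore gives $\mathbb E_0[\bar L\min(\bar L,2)]\le1+o(1)$.

For $z\ge0$ we have $(1-z)_+^2\le z\min(z,2)-2z+1$. Since $\mathbb E_0\bar L\to1$, it follows that $\mathbb E_0(1-\bar L)_+^2\to0$. □

### B.2. Proof of Theorem 3.2

Put $b=128\kappa^2\rho$. We claim that some ordering of $V$ has $|f_{w,V_{>w}}|\le b$ for all $w$. This is trivial if $b\ge1$. Otherwise take $\tau=\rho$ and $\Delta=4\kappa$, so that $\beta=32\kappa^2\rho\le1/4$. By Lemma A.2 we can delete all of $V$. In the order of deletion, Lemma A.1(i) gives $|f_{w,V_{>w}}|\le4\kappa\rho\le b$.

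By the tower property, $|f_{w,U_{>w}}|\le b$ for every $U$. Now

$$L_U=\prod_{i\le n}\prod_{w\in U}\big(1+X^{(i)}_wf_{w,U_{>w}}(X^{(i)})\big).$$

Averaging out the spins in increasing order gives $\mathbb E_0L_U^2\le(1+b^2)^{n|U|}$. The hypothesis implies $nb^2\le\frac12(1-2\alpha)\log d$. Lemma B.1 applies with $\lambda=1$, $M=d^{(1-2\alpha)/2}$ and $\mathcal A$ the whole space. □

### B.3. The lower bound in Theorem 3.3

The risk is nonincreasing in $n$, so take the largest $n$ allowed. Then $n/\log d\to\infty$ by (3). Put $\varepsilon=\delta/27$, $\Delta=8\kappa/\varepsilon$ and $\lambda=\min\{1,\sqrt\alpha/(1-\sqrt\alpha)\}$. Direct substitution gives

$$\lambda(1+\lambda)r(\alpha)=\lambda-\alpha(1+\lambda).\tag{7}$$

Let $\mathcal A$ be the event that, for all $w$ and all $T\not\ni w$ with $1\le|T|\le\Delta$,

$$\frac1n\sum_if_{w,T}(X^{(i)})^2\le\sum_{u\in T}C_{wu}^2+\varepsilon\rho^2.\tag{8}$$

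By Lemma A.1(i), the summands lie in $[0,\Delta^2\rho^2]$ and have mean at most $\sum_{u\in T}C_{wu}^2$. Hoeffding's inequality gives $\mu^{\otimes n}(\mathcal A^c)\le s^{\Delta+1}e^{-2n\varepsilon^2/\Delta^4}\to0$.

Given $U$, take $S$ and $(T_w)$ from Theorem 3.1, and write $m_{iw}=f_{w,S_{>w}}(X^{(i)})$. Let $\mathcal A_S\supseteq\mathcal A$ be the event that (8) holds for the pairs $(w,T_w)$. It depends only on $X_S$, so Jensen's inequality gives

$$\mathbb E_0(L_U^{\mathcal A})^{1+\lambda}\le\mathbb E_0[L_S^{1+\lambda}\mathbb I_{\mathcal A_S}].$$

Part (a) of Theorem 3.1 gives $m_{iw}^2\le(1+\varepsilon)f_{w,T_w}(X^{(i)})^2+2\varepsilon\rho^2$. Part (b) gives $\sum_w\sum_{u\in T_w}C_{wu}^2\le(D+\varepsilon\rho^2)|S|$. Using $\rho^2\le2D$, on $\mathcal A_S$ we obtain

$$\frac1n\sum_{i,w}m_{iw}^2\le\big[(1+\varepsilon)(1+4\varepsilon)+4\varepsilon\big]D|S|\le(1+\delta)D|U|.\tag{9}$$

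Let $G(m)=\frac12[(1+m)^{1+\lambda}+(1-m)^{1+\lambda}]$. Averaging out the spins in increasing order shows that

$$\mathbb E_0\Big[L_S^{1+\lambda}\Big/\prod_{i,w}G(m_{iw})\Big]=1.$$

We have $|m_{iw}|\le(\Delta+1)\rho\to0$ and $\log G(m)=\frac12\lambda(1+\lambda)m^2+O(m^4)$. So (9) gives $\mathbb E_0[L_S^{1+\lambda}\mathbb I_{\mathcal A_S}]\le M^{|U|}$, uniformly in $U$, with

$$\log M=(1-\delta^2+o(1))\,\lambda(1+\lambda)r(\alpha)\log d.$$

By (7), $s(s/d)^\lambda\le d^{-\lambda(1+\lambda)r(\alpha)}$. Lemma B.1 applies. □

### B.4. Optimality of $r(\alpha)$

We use the counting test underlying higher criticism (Donoho & Jin, 2004). Take a simple star with $s=\lfloor d^\alpha\rfloor$ and $t=\tanh\theta=d^{-2}$. Since $D\le t^2$, it suffices to show that $\mathcal R_n\to0$ for $n=\lceil2r\log d/t^2\rceil$ whenever $r(\alpha)<r<1$.

Put $q=\min\{4r,1\}$, $x=\sqrt{2q\log d}$ and $p=\mathbb P(N(0,1)>x)=d^{-q+o(1)}$. Let $N_j$ count the $l\ne j$ with $\sqrt n\,\widehat C_{jl}>x$. Reject if

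$$\max_jN_j\ge dp+(1+\sqrt{dp})\log^2d.$$

Under $\mathbb P_0$, each $N_j$ is binomial, with success probability $p+O(d^{-2})$ by the Berry–Esseen theorem. Bernstein's inequality bounds the type I error by $de^{-c\log^2d}$.

Under the alternative, let $j$ be the center. The products $X_jX_l$ are independent, with mean $t$ at leaves and zero elsewhere. So $N_j$ is a sum of independent indicators. By Berry–Esseen its mean is $dp+d^{\alpha-(\sqrt q-\sqrt r)^2+o(1)}$. Moreover,

$$\alpha-(\sqrt q-\sqrt r)^2>(1-q)/2\ge0.$$

For $r\le1/4$ the strict inequality says $r>1/2-\alpha$, and for $r>1/4$ it says $r>(1-\sqrt\alpha)^2$. In each case it follows from $r>r(\alpha)$. Chebyshev's inequality now shows that the type II error vanishes. □

## Appendix C. Proofs of the Upper Bounds

In both theorems, $n/\log d\to\infty$ by (3).

### C.1. Proof of Theorem 3.4

Let $\Gamma$ attain $D$, and let $k=|V(\Gamma)|$. Fix $\varepsilon>0$ with $(1-3\varepsilon)(1+\delta)>1$. Reject if some injection $\pi:V(\Gamma)\to[d]$ has

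$$Z_\pi:=\sum_{uv\in E(\Gamma)}C_{uv}\widehat C_{\pi(u)\pi(v)}\ge(1-\varepsilon)Dk.$$

Under $\mathbb P_\phi$, take $\pi$ to be the restriction of $\phi$. Then $Z_\pi$ has mean $Dk$ and standard deviation at most $\sum_{E(\Gamma)}C_{uv}/\sqrt n\le k\sqrt{\kappa D/n}$. The type II error is at most $\kappa/(\varepsilon^2nD)\to0$.

Under $\mathbb P_0$, the event $\mathcal B=\{\max_{j\neq l}|\widehat C_{jl}|\le\varepsilon/(2\kappa)\}$ has probability tending to one. Every subgraph of $\Gamma$ has average degree at most $2\kappa$. So we can order $V(\Gamma)$ with each vertex having at most $2\kappa$ earlier neighbors. Put $a_{iw}=\sum_uC_{wu}X^{(i)}_{\pi(u)}$, summed over the earlier neighbors of $w$.

Then $nZ_\pi=\sum_{i,w}X^{(i)}_{\pi(w)}a_{iw}$. Since $\cosh a\le e^{a^2/2}$,

$$\mathbb E_0\exp\Big(nZ_\pi-\tfrac12\sum_{i,w}a_{iw}^2\Big)\le1.$$

On $\mathcal B$, expanding the squares and using Cauchy–Schwarz gives $\sum a_{iw}^2\le(1+\varepsilon)nDk$. Markov's inequality and a union bound over $\pi$ bound the type I error by $o(1)+d^ke^{-(1-3\varepsilon)nDk/2}\to0$. □

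### C.2. Proof of Theorem 3.5

Let $D_R$ be the maximum of $|A|^{-1}\sum_{\{u,v\}\subseteq A}C_{uv}^2$ over $A\subseteq V$ with $2\le|A|\le R$.

**Lemma C.1.** *For every $h$ and $\varepsilon\in(0,1/8)$ there is $R$ such that $D_R\ge(1-8\varepsilon)D$ whenever $H$ has no $K_h$ minor.*

*Proof.* Choose $\kappa$ valid for all $K_h$-minor-free graphs. We use the separator theorem of Alon et al. (1990), iterated as in Lipton & Tarjan (1980). It gives, for each $\zeta>0$, a number $\Phi(\zeta)\ge1$ with the following property. From any $K_h$-minor-free graph one can delete at most a $\zeta$ fraction of the vertices and leave components of size at most $\Phi(\zeta)$.

Let $\Gamma$ attain $D$, and let $N=|V(\Gamma)|$. In this proof, degrees are ordinary degrees in $\Gamma$. Define

$$\Delta_0=1,\qquad a_j=\Delta_j\Phi(\varepsilon/\Delta_j),\qquad\Delta_{j+1}=2\kappa(\kappa+4^\kappa)a_j/\varepsilon.$$

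The degrees sum to at most $2\kappa N$. So for some $j<\lceil2\kappa/\varepsilon\rceil$, the vertices with degree in $(\Delta_j,\Delta_{j+1}]$ meet at most $\varepsilon N$ edges. Discard these vertices.

The set $B$ of vertices with degree above $\Delta_{j+1}$ satisfies

$$(\kappa+4^\kappa)a_j|B|\le\varepsilon N.\tag{10}$$

Discard the at most $\kappa|B|\le\varepsilon N$ edges inside $B$. Apply the separator statement, with $\zeta=\varepsilon/\Delta_j$, to the subgraph on the vertices of degree at most $\Delta_j$. This discards at most $\varepsilon N$ more edges. Call the resulting components *pieces*. Each has at most $a_j$ vertices and at most $a_j$ neighbors in $B$.

By a standard argument, the pieces have at most $(\kappa+4^\kappa)|B|$ distinct nonempty neighborhoods in $B$. To see this, start from the empty graph on $B$ and examine the pieces in turn. If a piece has two neighbors not yet joined, join one such pair. The final graph is a minor of $\Gamma$, so at most $\kappa|B|$ pieces add an edge. Every other neighborhood is a clique in this graph. The graph has degeneracy at most $2\kappa$, and hence at most $4^\kappa|B|$ nonempty cliques.

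Group pieces with equal neighborhoods into batches of $m=\lceil a_j/\varepsilon\rceil$, allowing one smaller batch per neighborhood. Each batch, together with its neighborhood, forms a set $A$ of size at most $(m+1)a_j$. Let $R$ bound this quantity for all possible $j$. These sets cover every remaining edge, and by (10),

$$\sum_A|A|\le N+a_j\big(N/m+(\kappa+4^\kappa)|B|\big)\le(1+2\varepsilon)N.$$

Thus $D\le3\varepsilon\rho^2+(1+2\varepsilon)D_R$. The lemma follows from $\rho^2\le2D$. □

Now choose $\varepsilon$ so that $(1-8\varepsilon)(2+2\delta)>2+\delta$ and $(1-\varepsilon)^2(2+\delta)>2$. Take $R$ from the lemma. Write $C_A$ and $\widehat C_A$ for the vectors of true and empirical pair correlations in $A$.

Under the alternative, some $A$ with $|A|\le R$ has $n\|C_A\|^2\ge(1-8\varepsilon)(2+2\delta)|A|\log d$. Since $\mathbb E\,n\|\widehat C_A-C_A\|^2\le R^2$, the test rejects with probability tending to one.

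Under $\mathbb P_0$, fix $A$ of size $k\le R$. The vector of pair products in $A$ has mean zero, identity covariance and norm at most $R$. For each unit vector $v$, Bernstein's inequality gives

$$\mathbb P_0(\langle v,\widehat C_A\rangle\ge x)\le\exp\Big(-\frac{nx^2}{2+2Rx/3}\Big).$$

Apply this over a fixed $\varepsilon$-net of the unit sphere, with $x=(1-\varepsilon)\sqrt{(2+\delta)k\log d/n}\to0$. The probability that $A$ causes rejection is at most $d^{-(1-\varepsilon)^2(1+\delta/2)k+o(1)}=o(d^{-k})$. A union bound over $A$ completes the proof. □

## Appendix D. Proof of Theorem 3.6

Put $t=1/(8k)$, and call the vertices of the original clique *hubs*.

**(a)** Summing out the paths leaves a clique on the hubs with coupling $\theta'=t^{1-\ell}\operatorname{artanh}(t^\ell)\in[t,2t]$. For a $k$-set $A$, let $Y_A=(\sum_{j\in A}X_j)^2/k$. Reject if some $Y_A$ has sample mean at least $1+1/32$.

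Under $\mathbb P_0$ we have $\mathbb E_0Y_A=1$ and $\mathbb E_0e^{Y_A/4}\le\sqrt2$. Bernstein's inequality bounds the type I error by $d^ke^{-c_1n}$ for an absolute constant $c_1>0$. This vanishes if $c'$ is large.

Under the alternative, let $A$ be the set of hubs. Griffiths' inequality gives $\mathbb EY_A\ge1+(k-1)\tanh t\ge1+1/16$. The density of the hub spins is $e^{\theta'kY_A/2}/\mathbb E_0e^{\theta'kY_A/2}\le e^{Y_A/8}$. So $\mathbb EY_A^2$ is bounded by an absolute constant, and Chebyshev's inequality finishes the proof.

**(b)** We first bound $\rho$ by Fisher's inequality. The paths between two distinct hubs have total weight at most $\sum_{j\ge1}k^{j-1}t^j=8t/7$. Suppose $u$ is not a hub. At most one $u$–$v$ path avoids the hubs, and its weight is at most $t$. Split every other path at its first and last hub. The initial segments have total weight at most $2t$. The middle segments between given hubs, and the final segments, each have total weight at most one. Hence $\rho\le3t$.

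The rest is the average correlation method of Feldman et al. (2013). Let $p_\phi=d\mathbb P_\phi/d\mathbb P_0$ for one sample. Lemma A.1(i) gives $|\mathbb E_\mu\prod_{u\in A}X_u|\le|A|\rho$ for nonempty $A$. If the images of $\phi$ and $\phi'$ share $j$ points, Parseval's identity gives

$$\mathbb E_0(p_\phi-1)(p_{\phi'}-1)\le2^jj^2\rho^2\le8^j\rho^2.$$

Let $\mathcal I$ contain at least a $d^{-\eta-1}$ fraction of all injections. Two independent uniform members of $\mathcal I$ share at least $j$ points with probability at most $d^{\eta+1}(s^2/d)^j$. So, for large $d$,

$$\big\|\mathbb E_{\phi\in\mathcal I}\,p_\phi-1\big\|_2^2\le\rho^2\sum_{j\ge0}8^j\min\{1,d^{\eta+1-(1-2\alpha)j}\}\le b^2,$$

where $b=c_2/k$ and $c_2$ depends only on $\alpha$ and $\eta$. By Cauchy–Schwarz, for any function $g$, less than a $d^{-\eta-1}$ fraction of injections satisfy $\mathbb E_\phi g-\mathbb E_0g>b\sqrt{\operatorname{Var}_0g}$.

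For a query $q$ with null variance $\sigma^2$, apply this to $q$, $-q$ and $-(q-\mathbb E_0q)^2$. Outside a $3d^{-\eta-1}$ fraction of injections,

$$|\mathbb E_\phi q-\mathbb E_0q|\le b\sigma,\qquad\operatorname{Var}_\phi q\ge\sigma^2-2b\sigma-b^2\sigma^2.$$

Choose $c$ so that $nb^2\le1/12$. If $\sigma\le8b$, then $b\sigma\le2/(3n)$. Otherwise $\operatorname{Var}_\phi q\ge\sigma^2/2$, and $b\sigma\le\sqrt{2\operatorname{Var}_\phi q/n}$. In both cases $\mathbb E_0q$ is within the tolerance (2).

Let the oracle return $\mathbb E_0q$ whenever this is within tolerance, and the true mean otherwise. Fix the algorithm's internal randomness. For all but a $3/d$ fraction of injections, it sees the same transcript as under $\mathbb P_0$. Its risk is therefore at least $1-3/d$. □
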